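\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Locally Minimax Prediction of I.I.D. Sources\\ on a Complete Binary Tree\\ and Its Log Log Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A letter of a large alphabet can be predicted bit by bit along a tree. Ryabko and Astola bounded the per-letter redundancy of this scheme when Laplace's rule is used at the vertices. We determine how far their bound can be improved for i.i.d.\ sources on the complete binary tree of depth $d$ with one extra letter. The benchmark for a source is the minimax redundancy over all sources that it dominates, outside the extra letter and up to symmetries of the tree. We find this benchmark for every source and every sample size $t$, up to absolute constant factors and an additive term $1/t$. Let $m=\min\{t,d+1\}$ be large. In the worst case the Laplace tree predictor exceeds the benchmark by a factor of order $\log m$. A change of its additive constants lowers the factor to order $\log\log m$, and we prove that no predictor does better. For a support of at most $t$ letters, the minimax order is given by a sum of nearest-neighbour distances, and the modified predictor attains it without knowing the support.
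\end{abstract}

\section{Introduction}

Laplace's rule of succession estimates the probability of the next letter by adding one to every count. Its accuracy after $t$ letters of an i.i.d.\ source is usually measured by the mean Kullback--Leibler divergence between the source and the estimate. This number is called the redundancy, since an arithmetic coder driven by the estimate wastes that much on the next letter. We measure it in nats.

For a fixed alphabet of $n$ letters the worst case is well understood. Krichevsky \cite{Kr} found the best constant to add, and Braess and Sauer \cite{BS} proved that the minimax redundancy is asymptotically $(n-1)/(2t)$. For large $n$ one needs bounds that depend on the source. If at most $s\le t$ unknown letters have positive probability, the order $s\ln(en/s)/t$ is attainable; see Mourtada \cite{Mo} for adaptive bounds of this kind. Shang \cite{Sh} gives two-sided bounds for add-constant rules on each source. The estimators of Orlitsky and Suresh \cite{OS} and of Han, Niles-Weed, Shen and Wu \cite{HNSW} compete with an oracle that knows the source up to an arbitrary permutation of the letters. All these results treat the letters as interchangeable.

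Often the letters are binary words, and those that occur share long prefixes. Ryabko and Astola \cite{RA} place the letters at the leaves of a tree and run Laplace's rule at each internal vertex. For a binary tree, their Theorem~1 bounds the redundancy by
\begin{equation}\label{RA}
\sum_{v\ \mathrm{internal}}\min\{1/(t+1),\,p_v\},
\end{equation}
where $p_v$ is the probability of the letters below $v$. Thus every frequently visited vertex costs about $1/t$. We ask how much of this cost is necessary, source by source.

We answer the question for the complete binary tree of depth $d$ with one extra letter. A predictor is compared with an oracle that is told upper bounds for the probabilities of the $2^d$ ordinary letters, but only up to exchanges of the two sons at the vertices. Theorem~1 gives the order of the oracle's minimax redundancy, up to an additive $1/t$. Among the frequently visited vertices, only a largest union of pairwise incomparable chains has to be paid for. For example, there is a support of $s$ letters on which (\ref{RA}) has order $s\ln s/t$ and the sparse bound above has order $s^2/t$, while the true order for $t\ge s$ is $s/t$.

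Theorems~2 and~3 concern predictors that are told nothing. Put $m=\min\{t,d+1\}$. For large $m$, the Laplace tree predictor loses a factor of order $\ln m$ to the oracle in the worst case. The same scheme with smaller additive constants loses only a factor of order $\ln\ln m$. Every predictor, whether or not it works vertex by vertex, loses a factor of this order on some source. We know of no earlier determination of the benchmark or of these factors.

Several ingredients come from earlier work. Classes defined by upper bounds are the envelope classes of Boucheron, Garivier and Gassiat \cite{BGG}. A factor $\ln\ln t$ occurs in \cite{BBG} as an upper bound in a different adaptation problem, for cumulative redundancy and regularly varying envelopes. Local minimax benchmarks are used in \cite{FMST} for Wasserstein loss on trees and in \cite{YFT} for divergence on unstructured alphabets. Additive constants that depend on the level are standard for P\'olya trees \cite{La}, and \cite{BE} bounds the cumulative redundancy of tree decompositions. Our oracle uses the progressive mixture rule \cite{Ba,Ya}. The logarithmic gap between the size of a tree and sums of nearest-neighbour distances is close to the one in online Steiner problems \cite{IW}.

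We treat only i.i.d.\ sources and the tree just described, and we do not optimize constant factors.

\section{Definitions and Preliminaries}

Let $d,t\ge1$ and $A=\{0,1\}^d$. The alphabet is $A\cup\{a_0\}$, and a \emph{source} is a distribution $p$ on it, from which letters $x_1,x_2,\ldots$ are drawn independently. The value $p(a_0)=0$ is allowed.

The root of the tree has two sons. One is the leaf $a_0$. The other, denoted by $o$, is the top of the complete binary tree $\Lambda$ with leaves $A$. For $v\in\Lambda$, let $A_v$ be the set of leaves below $v$, and let $h(v)$ be the distance from $v$ to them. The sons of $v$ are $v0$ and $v1$. Two vertices are \emph{incomparable} if they are distinct and neither is an ancestor of the other. For a function $f\ge0$ on $A$ we write $f_v=\sum_{a\in A_v}f(a)$.

A predictor $\gamma$ assigns a distribution $\gamma(\cdot|x_1\ldots x_t)$ to each word. Its redundancy on a source $p$ and on a class $M$ is
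\[
r^t(p\|\gamma)=E\,D\bigl(p\,\|\,\gamma(\cdot|x_1\ldots x_t)\bigr),
\qquad r^t(M\|\gamma)=\sup_{p\in M}r^t(p\|\gamma),
\]
where $D(p\|q)=\sum_a p(a)\ln(p(a)/q(a))$. If $p(\cdot|v)$ denotes the conditional distribution on the sons of $v$, the chain rule gives
\begin{equation}\label{chain}
D(p\|q)=\sum_{v\ \mathrm{internal}}p_v\,D\bigl(p(\cdot|v)\,\|\,q(\cdot|v)\bigr).
\end{equation}
The sum includes the root, with weight one.

Let $\nu_v$ be the number of letters of $x_1\ldots x_t$ that lie in $A_v$. Given constants $\beta_v\in(0,1]$, the \emph{tree predictor} $L_\beta$ passes from an internal vertex $v\in\Lambda$ to its son $vi$ with probability
\[
(\nu_{vi}+\beta_v)/(\nu_v+2\beta_v).
\]
At the root it always uses Laplace's rule. If all $\beta_v=1$, we obtain the predictor $L$ of \cite{RA}.

Let $G$ be the group of automorphisms of $\Lambda$, acting trivially on $a_0$. An \emph{envelope} is any function $f:A\to[0,\infty)$. We put
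\begin{gather*}
M(f)=\{p:\ \text{for some }g\in G,\ \ p(ga)\le f(a)\text{ for all }a\in A\},\\
\rho_t(f)=\inf_\gamma r^t(M(f)\|\gamma).
\end{gather*}
The restriction of a source $p$ to $A$ is an envelope, and $\rho_t(p)$ is the \emph{local minimax redundancy} at $p$. The letter $a_0$ receives whatever mass is removed from $A$. It is an essential part of the model: it allows all of $A$ to be rare, so that the benchmark includes the cost of naming a first letter of $A$.

The \emph{price} of a predictor is
\begin{equation}\label{price}
\Pi_{t,d}(\gamma)=\sup_f\frac{r^t(M(f)\|\gamma)}{\rho_t(f)+1/t}
=\sup_p\frac{r^t(p\|\gamma)}{\rho_t(p)+1/t}.
\end{equation}
The two suprema agree because $p\in M(p)$, and $p\in M(f)$ implies $M(p)\subset M(f)$. The term $1/t$ is needed because $\rho_t(p)=0$ when $p(a_0)=1$.

Throughout,
\[
m=\min\{t,d+1\},\qquad \lambda=1+\ln m .
\]
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $X\asymp X'$ if $cX'\le X\le CX'$.

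\section{The new bound}

An example shows what is superfluous in (\ref{RA}). Fix integers $k,b\ge1$. A \emph{stage of order $j$} consists of $b2^j$ consecutive \emph{path vertices}, each followed by its son $0$, and then one more vertex, called a \emph{fork}. If $j>1$, both sons of the fork begin stages of order $j-1$. If $j=1$, they are called \emph{terminals}. Let $T(k,b)$ be the subtree obtained by starting a stage of order $k$ at $o$. It has $bk2^k$ path vertices and $2^k$ terminals. The terminals lie at distance $b(2^{k+1}-2)+k<3b2^k$ from $o$.

Take $b=1$ and choose $d$ so that the terminals are leaves. Let $p$ be uniform on these $s=2^k$ letters, and let $t\ge s$. Whenever $tp_v\ge1$ and one son of $v$ has probability zero, the contribution of $v$ to the redundancy of $L$ is
\begin{equation}\label{unary}
p_v\,E\ln\frac{\nu_v+2}{\nu_v+1}\ \ge\ p_v\,E\frac1{\nu_v+2}\ \ge\ \frac{p_v}{tp_v+2}\ \ge\ \frac1{3t}.
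\end{equation}
Hence $r^t(p\|L)\ge ks/(3t)$.

However, the direction taken at a path vertex is a surprise only for the first letter that passes through it. If exactly one letter of a sample passes through a vertex, that vertex cannot have two incomparable descendants with the same property. This leads to a definition. Call $F\subset\Lambda$ \emph{unbranched} if no element of $F$ has two incomparable descendants in $F$. Equivalently, $F$ is a union of chains whose tops are pairwise incomparable.

In $T(k,b)$, a chain whose top is in a stage of order $j$ has at most $b(2^{j+1}-2)+j+1\le3b2^j$ vertices, and there are $2^j$ terminals below its top. For a chain consisting of a terminal, the same holds with $j=0$. Incomparable tops have disjoint sets of terminals, so
\begin{equation}\label{comb}
|F|\le 3b2^k\quad\text{for every unbranched }F\subset T(k,b).
\end{equation}
In the example this is $3s$, in place of $ks$.

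Now let $f$ be any envelope. Call $v\in\Lambda$ \emph{heavy} if $tf_v\ge1$, and \emph{light} otherwise. Let $H$ be the set of heavy vertices. For an internal vertex with $f_v>0$, put
\[
\delta_v(f)=D\bigl((f_{v0}/f_v,\,f_{v1}/f_v)\,\|\,(1/2,1/2)\bigr)\in[0,\ln2],
\]
and put $\delta_v(f)=0$ for the other vertices. Define
\begin{gather*}
K_t(f)=\sum_{a\in A}\min\{1,tf(a)\},\qquad
Y_t(f)=t\sum_{v\ \mathrm{light}}f_v\,\delta_v(f),\\
W_t(f)=\max\{|F|:\ F\subset H\text{ is unbranched}\},\\
\Psi_t(f)=1+K_t(f)+Y_t(f)+W_t(f).
\end{gather*}

\medskip
\textbf{Theorem 1.} For all $d,t\ge1$ and every envelope $f$, we have $t\rho_t(f)\le C\Psi_t(f)$. If $K_t(f)\le t$, and in particular if $f$ is the restriction of a source to $A$, then
\[
\rho_t(f)+\frac1t\ \asymp\ \frac{\Psi_t(f)}{t}.
\]

The proof is given in the Appendix.

\medskip
\textbf{Comment.} There are two gains over (\ref{RA}). The heavy vertices are replaced by a largest unbranched set of them, and a light vertex is charged only for its imbalance. The second gain can also be large. If $p$ is uniform on $A$ and $t\le2^{d/2}$, then (\ref{RA}) has order $d$, whereas $\Psi_t(p)/t\le4$.

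For letters $a\in A$ and $a'\ne a$, let $\mathrm{dist}(a,a')$ be the number of edges from $a$ up to their lowest common ancestor. For a nonempty set $S\subset A$, put
\[
W(S)=\max_{S'\subset S}\ \sum_{a\in S'}\ \min\bigl\{\mathrm{dist}(a,a'):\ a'\in S'\cup\{a_0\},\ a'\ne a\bigr\}.
\]
The class $M(1_S)$ consists of all sources supported on one of the sets $gS\cup\{a_0\}$, $g\in G$.

\medskip
\textbf{Corollary.} If $t\ge|S|\ge1$, then $\rho_t(1_S)\asymp W(S)/t$.

\section{The unknown envelope}

The predictor constructed for Theorem~1 depends on $f$ and mixes a list that can be exponentially long. We next consider one that uses no information about the source and keeps the same counts as $L$. Let $L^*$ be the tree predictor with
\[
\beta_v=\max\{h(v)^{-2},\,1/\lambda\}.
\]

\medskip
\textbf{Theorem 2.} Let $d,t\ge1$.

(a) For every source $p$,
\[
t\,r^t(p\|L^*)\le C\bigl(\Psi_t(p)+K_t(p)\ln\lambda\bigr),
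\qquad t\,r^t(p\|L)\le C\lambda\Psi_t(p).
\]
Consequently, $\Pi_{t,d}(L^*)\le C(1+\ln\lambda)$ and $\Pi_{t,d}(L)\le C\lambda$.

(b) If $t\ge|S|\ge1$, then $r^t(M(1_S)\|L^*)\le C\,W(S)/t$.

\medskip
The proof is given in the Appendix.

By part (b), not knowing a support of at most $t$ letters costs only a constant factor. For general envelopes the cost is unbounded, whatever predictor is used.

\medskip
\textbf{Theorem 3.} Let $d,t\ge1$.

(a) Every predictor $\gamma$ satisfies $\Pi_{t,d}(\gamma)\ge c(1+\ln\lambda)$.

(b) The Laplace tree predictor satisfies $\Pi_{t,d}(L)\ge c\lambda$.

(c) Suppose that $\alpha\ge1$, $\kappa\ge0$, and that a predictor $\gamma$ satisfies
\[
t\,r^t(p\|\gamma)\le\alpha\bigl(1+Y_t(p)+W_t(p)\bigr)+\kappa K_t(p)
\]
for every source $p$. Then $\kappa\ge\frac14\ln(\lambda/\alpha)-C$.

\medskip
The proof is given in the Appendix.

\medskip
\textbf{Comment.} For $1\le\alpha\le\lambda$, the constants $\beta_v=\alpha/\lambda$ give the inequality in (c) with coefficients $C\alpha$ and $C(1+\ln(\lambda/\alpha))$. This follows from (\ref{simple}) and Lemma~2(d) below. So, up to constants, the scheme of \cite{RA} realizes the whole trade-off as its additive constant varies.

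\medskip
\textbf{Corollary.} Uniformly over $d,t$ with $m\ge16$,
\[
\Pi_{t,d}(L)\asymp\ln m,\qquad
\inf_\gamma\Pi_{t,d}(\gamma)\asymp\Pi_{t,d}(L^*)\asymp\ln\ln m .
\]

\section{Appendix}

We write $[z]=\min\{1,tz\}$ and $\ln_+z=\max\{0,\ln z\}$. When $f$ and $t$ are fixed, we abbreviate the functionals to $K,Y,W,\Psi$. Since $\sum_{a\in A_v}[f(a)]\ge[f_v]$, a set of pairwise incomparable heavy vertices has at most $K$ elements.

The function $\ell(y,z)=y\ln(y/z)-y+z$, with $\ell(0,z)=z$, is nonnegative. By the log-sum inequality, for disjoint sets of letters $E_i$,
\begin{equation}\label{logsum}
D(p\|q)\ge\sum_i\ell\bigl(p(E_i),q(E_i)\bigr).
\end{equation}
If $X$ is binomial with parameters $(j,\theta)$, then
\begin{equation}\label{bin}
\theta\,E\frac1{X+1}=\frac{1-(1-\theta)^{j+1}}{j+1}\le\frac1{j+1}.
\end{equation}
As in \cite{RA}, the inequality $\ln z\le z-1$ and (\ref{bin}) show that the binary Laplace rule has redundancy at most $(j+2)/(j+1)-1=1/(j+1)$ after $j$ observations.

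\medskip
\emph{Proof of Theorem 1.} The upper bound rests on three lemmas.

\medskip
\textbf{Lemma 1.} Let $v\in\Lambda$ be internal, with $w=p_v>0$. Put $x=\min\{p_{v0},p_{v1}\}$, $\nu=\nu_v$ and $\beta=\beta_v$. Let $R_v$ be the expected contribution of $v$ to (\ref{chain}) for the predictor $L_\beta$. Then
\begin{align*}
tR_v\le{}& tw\,\delta_v(p)\Pr(\nu=0)+tw\Pr(\nu=1)\\
&+24\beta[w]^2+24[x][w]\Bigl(1+\ln_+\frac{[x]}{\beta[w]}\Bigr).
\end{align*}

\emph{Proof.} Put $\theta=x/w\le1/2$ and $\varphi(z)=z(1+\ln_+(z/\beta))$. The function $\varphi$ is increasing. Given $\nu=j$, the count $X$ of the less probable son is binomial $(j,\theta)$. Let $e_j$ be the conditional mean divergence at $v$, so that $R_v=w\,Ee_\nu$ and $e_0=\delta_v(p)$. We first show that, for $j\ge1$,
\begin{equation}\label{cond}
e_j\le 1_{\{j=1\}}+\frac8j\bigl(\beta+\varphi(\min\{1,j\theta\})\bigr).
\end{equation}

Suppose that $j\theta\ge1$. The inequality of arithmetic and geometric means gives $(i+\beta)/(i+1)\ge\beta^{1/(i+1)}$. Therefore, on a son with count $i$, the logarithmic loss of our rule exceeds that of Laplace's rule by at most $\ln(1/\beta)/(i+1)$. Applying (\ref{bin}) to both sons, we get
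\[
e_j\le\frac{1+2\ln(1/\beta)}{j+1}\le\frac{2\varphi(1)}j .
\]

Suppose that $j\theta<1$. The estimate of $\theta$ is at least $\beta/(3j)$, so
\[
e_j\le\theta\bigl(\ln3+\ln_+(j\theta/\beta)\bigr)+E\ln\Bigl(1+\frac{X+\beta}{j-X+\beta}\Bigr).
\]
The part of the expectation with $X<j$ is at most
\[
2E\frac{X+\beta}{j-X+1}\le\frac{2\theta}{1-\theta}+\frac{2\beta}{(j+1)(1-\theta)}\le4\theta+\frac{4\beta}j .
\]
Here we used $\binom ji\frac{i}{j-i+1}=\binom j{i-1}$ and (\ref{bin}). The part with $X=j$ is at most
\[
\theta^j\ln(3j/\beta)\le\theta\bigl(\ln3+\ln_+(j\theta/\beta)\bigr)+\theta^j\ln(1/\theta),
\]
and $\theta^j\ln(1/\theta)\le1_{\{j=1\}}+\theta$. Since $2\ln3+5<8$, these estimates prove (\ref{cond}).

It remains to average over $\nu$. Put $\mu=\max\{1,tw\}$, $\eta=\max\{1,\nu/\mu\}$ and $\xi=[x]/[w]=\min\{1,\mu\theta\}$. Then
\[
\varphi(\min\{1,\nu\theta\})\le\varphi(\eta\xi)\le\eta(1+\ln\eta)\varphi(\xi)\le(1+\nu^2/\mu^2)\varphi(\xi).
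\]
The quantity $tw\,E(1_{\{\nu\ge1\}}/\nu)$ is at most $2$ by (\ref{bin}), and at most $(tw)^2$ because $\Pr(\nu\ge1)\le tw$. So it is at most $2[w]^2$. Also $tw\,E\nu/\mu^2=[w]^2$. Thus the last term of (\ref{cond}) contributes at most $24[w]^2(\beta+\varphi(\xi))$ to $tR_v$, as required. \hfill$\square$

\medskip
\textbf{Lemma 2.} Every envelope $f$ has the following properties.

(a) $\sum[\min\{f_{v0},f_{v1}\}]\,[f_v]\le8K$, where the sum is over internal $v\in\Lambda$.

(b) $\sum[f_v]^2\le32K+8Y$, where the sum is over light internal $v\in\Lambda$.

(c) If $p\le f$ on $A$, then $t\sum p_v\delta_v(p)\le Y+K$, where the sum is over the vertices that are light for $f$.

(d) If $K\le t$, then $|H|\le\lambda W$.

\medskip
\emph{Proof.} (a) The function $\psi(z)=1-e^{-tz}$ satisfies $[z]/2\le\psi(z)\le[z]$ and
\[
\psi(y)\psi(z)=\psi(y)+\psi(z)-\psi(y+z).
\]
Hence $\sum_v\psi(f_{v0})\psi(f_{v1})$ telescopes to $\sum_a\psi(f(a))-\psi(f_o)\le K$. Now use $[f_v]\le2[\max\{f_{v0},f_{v1}\}]$.

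(b) If each son of a light vertex $v$ carries at least $f_v/4$, then $[f_v]^2$ is at most four times the corresponding term of (a). Otherwise $\delta_v(f)>1/8$, and $[f_v]^2\le tf_v\le8tf_v\delta_v(f)$.

(c) Let $u$ be a light vertex with no light proper ancestor, and put $n_u=|A_u|$. Assume $p_u>0$, since otherwise its subtree contributes nothing. By the chain rule, the sum of $p_v\delta_v(p)$ over the subtree of $u$ equals
\begin{align*}
\sum_{a\in A_u}p(a)\ln\frac{n_up(a)}{p_u}
&\le\sum_{a\in A_u}f(a)\ln_+\frac{n_uf(a)}{f_u}+p_u\ln\frac{f_u}{p_u}\\
&\le\sum_{a\in A_u}f(a)\ln\frac{n_uf(a)}{f_u}+\frac{2f_u}e .
\end{align*}
The last step uses $y\ln(z/y)\le z/e$ twice. The last sum equals the sum of $f_v\delta_v(f)$ over the same subtree. Finally, $tf_u=\sum_{a\in A_u}[f(a)]$, so summation over $u$ proves (c).

(d) Let $N_j$ be the number of heavy vertices from which the longest downward path in $H$ has exactly $j$ vertices. These $N_j$ vertices are pairwise incomparable, and their paths form an unbranched set. Hence $N_j\le\min\{t,W/j\}$, and $N_j=0$ for $j>\min\{W,d+1\}$. It follows that $|H|\le W(1+\ln(d+1))$, and also
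\[
|H|\le\int_0^W\min\{t,W/z\}\,dz=W(1+\ln t).
\]
Together these give (d). \hfill$\square$

\medskip
\textbf{Lemma 3.} Let $p\le f$ on $A$, and put $x_v=\min\{p_{v0},p_{v1}\}$. For all constants $\beta_v\in(0,1]$,
\begin{equation}\label{master}
t\,r^t(p\|L_\beta)\le C\Bigl(\Psi_t(f)+\sum_{v\in H}\beta_v+\sum_{v:\,x_v>0}[x_v][p_v]\ln_+\frac{[x_v]}{\beta_v[p_v]}\Bigr).
\end{equation}
Both sums are over internal vertices of $\Lambda$, and $H$ is the heavy set of $f$.

\medskip
\emph{Proof.} The root contributes at most $1$ to the left side. We sum Lemma~1 over the other internal vertices.

Let $\nu'_v$ be the counts in a sample of size $t+1$. For every $j\ge1$, the set $\{v\in H:\nu'_v=j\}$ is unbranched, because a vertex with two incomparable descendants of count $j$ has count at least $2j$. Moreover,
\[
(t+1)p_v\Pr(\nu_v=j-1)=j\Pr(\nu'_v=j).
\]
Taking $j=1,2$, we see that the first two terms of Lemma~1, summed over $H$, give at most $3W$.

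For a light vertex, the first three terms are at most $tp_v\delta_v(p)+25[f_v]^2$. Their sum is at most $C\Psi$ by Lemma~2(b),(c). For a heavy vertex, the third term is at most $24\beta_v$. Finally, $\sum_v[x_v][p_v]\le8K$ by Lemma~2(a). What remains is the last sum in (\ref{master}). \hfill$\square$

\medskip
\emph{The upper bound.} Choose
\[
\beta_v=\max\bigl\{[\min\{f_{v0},f_{v1}\}],\ 1/|H|\bigr\}
\]
at heavy internal vertices, and $\beta_v=1$ at light ones. By Lemma~2(a), the sum of $\beta_v$ over the heavy internal vertices is at most $8K+1$.

Let $p\le f$ on $A$. In the last sum of (\ref{master}) the light vertices contribute zero. A heavy vertex has $\beta_v\ge[x_v]$, so it contributes at most $[x_v][p_v]\ln(1/[p_v])\le\beta_v$. Therefore $t\,r^t(p\|L_\beta)\le C\Psi$.

Put $t'=\lceil t/2\rceil$. The set $H$, the constants $\beta_v$ and the number $\Psi$ depend on $t$ and $f$ only through the product $tf$. We may thus apply the last estimate with sample size $t'$ and envelope $(t/t')f\ge f$, and obtain $r^{t'}(p\|L_\beta)\le C\Psi/t'$. For $g\in G$, let $L^g$ be the tree predictor that uses the constant $\beta_v$ at the vertex $gv$. By symmetry, for each $p\in M(f)$ there is $g$ with
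\begin{equation}\label{goodg}
r^{t'}(p\|L^g)\le C\Psi/t'.
\end{equation}

The element $g$ is unknown, and $G$ is very large. But once the first $t'$ letters are fixed, the list
\[
\mathcal L=\{L^g(\cdot|x_1\ldots x_{t'}):\ g\in G\}
\]
contains few different distributions. We claim that
\begin{equation}\label{list}
|\mathcal L|\le2^{4W+K'},
\end{equation}
where $K'$ is the number of distinct letters of $A$ in $x_1\ldots x_{t'}$.

Call a vertex \emph{visited} if one of these letters lies below it. At an unvisited vertex the prediction is $(1/2,1/2)$, whatever the constant. So the distribution $L^g(\cdot|x_1\ldots x_{t'})$ is determined by the set
\[
J=\{v\in H:\ gv\text{ is visited}\}
\]
and by the restriction of $g$ to $J$. Both $H$ and $J$ are closed under taking ancestors in $\Lambda$. If $H$ is empty, (\ref{list}) is trivial.

First we count the possible sets $J$. Delete the edges that go down from vertices having two sons in $H$. The tree $H$ has at most $W$ leaves, so it falls into at most $2W$ paths. There are at most $2^{2W}$ choices for the family of paths that meet $J$. A path of this family lies entirely in $J$ if another path of the family lies below it. The remaining paths of the family are pairwise incomparable, so they have at most $W$ vertices in total. Hence there are at most $2^{3W}$ sets $J$.

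Now fix a nonempty $J$. For every leaf $u$ of $J$, choose an observed letter in $A_{gu}$, and let $Z$ be the set of chosen letters. There are at most $2^{K'}$ possible sets $Z$. At every vertex with two sons in $J$, record whether $g$ reverses their order. This takes at most $W$ bits.

These data determine $g$ on $J$, by induction from $go=o$. Suppose that $gv$ is known. If $v$ has two sons in $J$, the recorded bit gives their images. Suppose that $v$ has exactly one son $v'$ in $J$. A letter of $Z\cap A_{gv}$ was chosen for a leaf of $J$ comparable with $v$, and that leaf must lie in the subtree of $v'$. Thus $Z\cap A_{gv}$ is contained in $A_{gv'}$. It is also nonempty, so it identifies $gv'$. This proves (\ref{list}).

We use the remaining $N=t-t'$ letters $y_1,\ldots,y_N$ for the progressive mixture rule \cite{Ba,Ya}. Let $Q$ be the uniform mixture of the i.i.d.\ measures with marginals in $\mathcal L$, and predict by
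\[
\hat q=\frac1{N+1}\sum_{i=0}^NQ(\cdot|y_1\ldots y_i).
\]
Condition on the first $t'$ letters. By convexity and the chain rule, for every $q\in\mathcal L$,
\[
E\,D(p\|\hat q)\le\frac1{N+1}E\ln\frac{p(y_1)\cdots p(y_{N+1})}{Q(y_1\ldots y_{N+1})}
\le D(p\|q)+\frac{\ln|\mathcal L|}{N+1},
\]
where $y_{N+1}$ is one more independent letter. Take $q=L^g(\cdot|x_1\ldots x_{t'})$ with $g$ from (\ref{goodg}), and average over the first $t'$ letters. We have $EK'\le\sum_{a\in A}[p(a)]\le K$, and both $t'$ and $N+1$ are at least $t/2$. Hence $t\rho_t(f)\le C\Psi$.

\medskip
\emph{The lower bound.} Assume $K\le t$. We specify sources on $A$ and give the remaining mass to $a_0$. We repeatedly use $(1-z)^t\ge1/2$ for $0\le z\le1/(2t)$. Put $z_a=\frac12\min\{f(a),1/t\}$, so that $\sum_az_a=K/(2t)\le1/2$.

Let $p(a)=\omega_az_a$, where the $\omega_a$ are independent fair bits. Fix $a$ and all the other bits. A sample that avoids $a$ is at least as probable for $\omega_a=0$ as for $\omega_a=1$. For any predicted probability $y$ of $a$,
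\[
\ell(0,y)+\ell(z_a,y)=z_a\ln2+\ell(z_a,2y)\ge z_a\ln2 .
\]
So the term of (\ref{logsum}) for the set $\{a\}$ has mean at least $\frac12(1-z_a)^tz_a\ln2$. Summing over $a$, we find
\begin{equation}\label{lowK}
t\rho_t(f)\ge(K\ln2)/8 .
\end{equation}

Next we show that every source $p$ with $p\le f$ on $A$ satisfies
\begin{equation}\label{sym}
\rho_t(f)\ge\sum_{v\in\Lambda}p_v(1-p_v)^t\delta_v(p).
\end{equation}
Let $\tilde p=p\circ g$, with $g$ uniform in $G$. Fix an internal vertex $v\in\Lambda$, and let $\tau\in G$ exchange its two subtrees. The random sources $\tilde p$ and $\tilde p\circ\tau$ have the same law. They give the same probability to each sample that avoids $A_v$, and their conditional distributions at $v$ are mirror images. The average of the divergences from these two conditional distributions to any prediction is at least $\delta_v(\tilde p)$, the minimum being attained at $(1/2,1/2)$. Hence the term of (\ref{chain}) for $v$ has mean at least $E\,\tilde p_v(1-\tilde p_v)^t\delta_v(\tilde p)$. The sum over $v$ of the quantities under this expectation does not depend on $g$, and (\ref{sym}) follows.

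Apply (\ref{sym}) with $p(a)=z_a$. Below a light vertex we have $p=f/2$, so
\begin{equation}\label{lowY}
t\rho_t(f)\ge Y/4 .
\end{equation}

Finally, let $F\subset H$ be unbranched with $|F|=W$. Let $U$ be the set of its elements that have no proper descendant in $F$. They are pairwise incomparable, so $|U|\le K\le t$. Put $p(a)=f(a)/(2tf_u)$ for $a\in A_u$, $u\in U$, and $p(a)=0$ elsewhere on $A$. Then $p\le f$ on $A$ and $p(A)\le1/2$. Each $v\in F\setminus U$ has exactly one element of $U$ below it, so $p_v=1/(2t)$ and $\delta_v(p)=\ln2$. By (\ref{sym}),
\begin{equation}\label{lowW}
t\rho_t(f)\ge(W-K)(\ln2)/4 .
\end{equation}
Inequalities (\ref{lowK}), (\ref{lowY}) and (\ref{lowW}) give $1+t\rho_t(f)\ge c\Psi$. This completes the proof of Theorem~1.

\medskip
\emph{Proof of the corollary to Theorem 1.} For $f=1_S$ we have $K=|S|\le W$ and $Y=0$, and $H$ consists of the vertices $v$ with $A_v\cap S\ne\emptyset$. Given $S'\subset S$, the vertices $v$ with $|A_v\cap S'|=1$ form an unbranched set. Its size is the sum in the definition of $W(S)$. Conversely, every unbranched $F\subset H$ lies in such a set: take one letter of $S$ below each lowest element of $F$. Thus $W=W(S)$. By (\ref{lowK}), the term $1/t$ in Theorem~1 can be dropped.

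\medskip
\emph{Proof of Theorem 2.} (a) Apply Lemma~3 with $f=p$. If all the constants $\beta_v$ are at least $\beta$, then Lemma~2(a) gives
\begin{equation}\label{simple}
t\,r^t(p\|L_\beta)\le C\Bigl(\Psi+\sum_{v\in H}\beta_v+K\ln(1/\beta)\Bigr).
\end{equation}
For $L$, the middle sum is at most $|H|\le\lambda W$ by Lemma~2(d). For $L^*$ we take $\beta=1/\lambda$. There are at most $K$ heavy vertices of each height, so
\begin{equation}\label{sumbeta}
\sum_{v\in H}\beta_v\le\frac{|H|}\lambda+K\sum_{j\ge1}j^{-2}\le W+2K .
\end{equation}
This proves the two bounds for the redundancy. The bounds for the prices follow from (\ref{price}) and Theorem~1.

(b) The predictor $L^*$ commutes with $G$, so we may assume $p\le1_S$ on $A$. Apply Lemma~3 with $f=1_S$. We have $\Psi\le3W(S)$, and (\ref{sumbeta}) holds because $|S|\le t$.

Only vertices with two sons in $H$ enter the last sum of (\ref{master}), and each contributes at most $2\ln h(v)\le2\sum_{1\le j<h(v)}1/j$. Let $n_j$ be the number of vertices of $H$ of height $j$. Each begins a downward path of $j+1$ vertices in $H$, so $n_j\le W(S)/(j+1)$. Fewer than $n_j$ vertices of height greater than $j$ have two sons in $H$. The last sum of (\ref{master}) is therefore at most
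\[
2\sum_{j\ge1}\frac{W(S)}{j(j+1)}=2W(S).
\]
This completes the proof of Theorem~2.

\medskip
\emph{Proof of Theorem 3.} By (\ref{lowK}), applied to the indicator of one letter, every predictor has price at least an absolute constant. If $m<24$, then $\lambda$ is bounded, and all three statements follow.

Let $m\ge24$, and let $k\ge2$ be the largest integer with $3k2^k\le m$. Then $\lambda\le Ck$. Put $B=k2^k$ and $\varepsilon=1/(2t)$, and fix an integer $b$ with $1\le b\le k$. Since $3b2^k\le d+1$, the tree $T(k,b)$ fits into $\Lambda$.

Divide the path vertices of each stage into blocks of $b$ consecutive vertices. There are $B$ blocks in all. If $v$ is the $j$th vertex of the $i$th block, put $E_{ij}=A_{v1}$. These sets are disjoint from one another and from the sets of letters below the terminals.

For $\omega\in\{1,\ldots,b\}^B$, define a source $p_\omega$ as follows. It spreads mass $\varepsilon$ uniformly over the letters below each terminal, and mass $\varepsilon$ uniformly over each set $E_{i\omega_i}$. This uses mass $(B+2^k)\varepsilon\le1/3$, and the rest goes to $a_0$.

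Every path vertex and every fork has at least two terminals below it, so it is heavy. Every other vertex of $\Lambda$ is light, and it either has mass zero or carries a uniform distribution. Together with (\ref{comb}), this gives
\begin{equation}\label{ex}
K_t(p_\omega)\le B,\qquad Y_t(p_\omega)=0,\qquad W_t(p_\omega)\le3b2^k .
\end{equation}

Let $\omega$ be uniformly distributed, and let $\gamma$ be any predictor. Fix a block $i$. With probability $(1-\varepsilon)^t\ge1/2$, the sample avoids $\bigcup_jE_{ij}$. The probability of each such sample does not depend on $\omega_i$, so, given the sample, $\omega_i$ is still uniform. Let $q_j$ be the probability that $\gamma$ assigns to $E_{ij}$. The terms of (\ref{logsum}) for the sets $E_{i1},\ldots,E_{ib}$ have conditional mean
\[
\sum_{j=1}^b\Bigl(\frac\varepsilon b\ln\frac\varepsilon{q_j}-\frac\varepsilon b+q_j\Bigr)
=\varepsilon\ln b+\sum_{j=1}^b\ell(\varepsilon/b,q_j)\ \ge\ \varepsilon\ln b .
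\]
On the other samples these terms are nonnegative. Summing over the blocks, we conclude that some $\omega$ satisfies
\begin{equation}\label{hard}
t\,r^t(p_\omega\|\gamma)\ge(B\ln b)/4 .
\end{equation}

(a) Take $b=k$. By (\ref{ex}) and Theorem~1, $1+t\rho_t(p_\omega)\le CB$. Hence (\ref{hard}) gives $\Pi_{t,d}(\gamma)\ge c\ln k$. Since $k\ge2$ and $\lambda\le Ck$, this proves (a).

(b) Again take $b=k$. For any $\omega$, there are $(k-1)B$ heavy path vertices with a son of probability zero. By (\ref{unary}), $t\,r^t(p_\omega\|L)\ge kB/6$. Thus $\Pi_{t,d}(L)\ge ck$, which proves (b).

(c) If $\alpha>k$, then $\ln(\lambda/\alpha)\le C$ and the statement is trivial. Otherwise take $b=\lfloor k/\alpha\rfloor\ge k/(2\alpha)$. By (\ref{ex}), (\ref{hard}) and the hypothesis,
\[
(B\ln b)/4\le\alpha(1+3b2^k)+\kappa B\le(4+\kappa)B .
\]
Hence $\kappa\ge\frac14\ln b-4\ge\frac14\ln(\lambda/\alpha)-C$. This completes the proof of Theorem~3.

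\end{document}
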